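# Stable Matchings in Tiered Markets: Sorting is Proportional to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study balanced random marriage markets in which each side is divided into a fixed number of tiers, with fixed proportions and fixed public scores, and preference lists are sampled in proportion to the scores. To first order, such markets show no sorting. We ask whether popular agents nevertheless tend to marry each other in every stable matching.

We show that, with high probability, the excess number of couples of each type in every stable matching is an explicit linear function of the two sides' average ranks, up to a quantified error. Among the stable matchings whose average ranks are both of order $\sqrt n$, the rescaled error converges to an Ornstein–Uhlenbeck process. Consequently, if each side has at least two distinct scores, the probability that spouses' scores are *negatively* correlated in some stable matching converges to $\exp(-2(h_M-1)(h_W-1))$. Here $h_M$ and $h_W$ are the ratios of the arithmetic to the harmonic mean score on the two sides.

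## 1 Introduction

A matching of men to women is stable if no man and woman would both rather be with each other [GS62]. One of the first things measured about a real matching is its *sorting*, the tendency of sought-after agents to be paired together. When each side agrees on a ranking of the other, the only stable matching is perfectly sorted. We ask what remains of this when agreement is partial: is every stable matching still positively sorted?

We work in the tiered markets of Ashlagi, Braverman, Saberi, Thomas and Zhao [ABSTZ21]. There are $n$ agents on each side. A fraction $\epsilon_i$ of the women have public score $\alpha_i$, and a fraction $\delta_j$ of the men have public score $\beta_j$. Each agent lists the other side by sampling without replacement in proportion to the scores. Write
$$\bar\alpha=\sum_i\epsilon_i\alpha_i,\quad \check\alpha=\sum_i\frac{\epsilon_i}{\alpha_i},\quad \bar\beta=\sum_j\delta_j\beta_j,\quad \check\beta=\sum_j\frac{\delta_j}{\beta_j},\qquad h_W=\bar\alpha\check\alpha,\quad h_M=\bar\beta\check\beta .$$

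For a matching, let $R^M$ and $R^W$ be the average ranks that the men and the women give their partners. Let $N_{ij}$ count the couples formed by a tier $i$ woman and a tier $j$ man. We prove the following as $n\to\infty$ with the tier parameters fixed.

1. (Theorem 3.4.) With high probability, every stable matching satisfies
$$N_{ij}=\epsilon_i\delta_jn+a_{ij}R^M+b_{ij}R^W+O\Big(\frac{(R^M+R^W)^2}{n}+\sqrt{n\ln n}\Big),$$
where
$$a_{ij}=\epsilon_i\delta_j\Big(\frac{\alpha_i}{\bar\alpha}-1\Big)\Big(1-\frac1{\beta_j\check\beta}\Big),\qquad b_{ij}=\epsilon_i\delta_j\Big(\frac{\beta_j}{\bar\beta}-1\Big)\Big(1-\frac1{\alpha_i\check\alpha}\Big).$$

2. (Theorem 5.4.) Among the stable matchings with $R^M,R^W=O(\sqrt n)$, the error term divided by $\sqrt n$ converges to a stationary Ornstein–Uhlenbeck process in the variable $\frac12\ln(R^M/R^W)$.

3. (Theorem 6.1.) If each side has at least two distinct scores, the probability that spouses' scores are negatively correlated in some stable matching converges to
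$$\exp\big(-2(h_M-1)(h_W-1)\big).$$

**Intuition and Observations.** A man with a low score goes far down his list. If he sampled with replacement, he would often draw the same popular woman twice, and the second draw would be wasted. Waste of this kind falls mostly on mismatched pairs, and it grows with the length of the search. This suggests that sorting should be proportional to rank.

The product $R^MR^W$ is nearly the same in all stable matchings. So when both sides have unequal scores, sorting is strongest at the two ends of the lattice of stable matchings, where the excess of well-matched couples has order $n/\ln n$. In the middle, where the two sides are treated comparably, the excess falls to order $\sqrt n$. This is also the size of the noise in a uniformly random matching, which is why the probability in result 3 tends to neither $0$ nor $1$.

As an example, [ABSTZ21] simulates equal tiers with $\boldsymbol\alpha=(5,1)$ and $\boldsymbol\beta=(3,1)$. At $n=1000$ it finds that $52.4\pm1.1\%$ of the top men marry top women in the man-optimal matching. The leading correction in Corollary 3.5 predicts $51.9\%$. For the same parameters, the limiting probability of a negatively sorted stable matching is $e^{-8/15}\approx0.59$.

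**Techniques.** For result 1, we bound the first moment of the stable matchings by polynomially many product measures. A property of independent agents that fails with small enough polynomial probability then holds in all stable matchings at once.

This union bound loses a factor $\sqrt{\ln n}$, which is too much for results 2 and 3. For those, we reveal all pairs who rank each other highly but hide the women's tiers. The revealed data determine the middle of the lattice. The hidden tiers form a slightly tilted random assignment, whose moment generating function we can compute. Finally, a change of time turns result 3 into the probability that a Brownian motion hits a line.

### 1.1 Related literature

For uniform preferences, Knuth [Knu76] expressed the probability of stability as an integral. Pittel [Pit89, Pit92] used it to show that the two average ranks lie along a hyperbola. Lennon and Pittel [LP09] analyzed the integral for two matchings. Our first-moment computations descend from these papers. The idea of walking through the lattice with deferred decisions comes from [KMP90].

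The closest work is [ABSTZ21], which shows that in the man-optimal matching a woman marries into tier $j$ with probability $\delta_j+o(1)$. It conjectures that the match types concentrate, and asks how the tiers determine the skew seen in its simulations. Corollary 3.5 answers both.

Ashlagi, Braverman and Zhao [ABZ23] treat general bounded logit scores. They show that rescaled ranks have an approximately exponential empirical distribution in every stable matching. We borrow their use of exponential costs and of a union bound over all matchings. For tiered markets, we replace their subexponential count of stable matchings by a polynomial one, and prove a rank version of the hyperbola law that they anticipate.

First-order results on match frequencies appear in [Dag00, Men15] for markets with outside options, and in [SS21] for strongly correlated priorities. Strongly correlated preferences are also studied in [GMM19, HLM23, Wan26]. In particular, Wang [Wan26] shows that every stable matching is asymptotically assortative under Mallows preferences with fixed parameters. To our knowledge, no earlier work gives the second-order term in result 1, or a limit process for match types along the lattice.

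Three statistical ideas also enter. Lemma A.1 discretizes a maximized likelihood, as in universal coding [Sht87]. Lemma C.1 is a form of the combinatorial central limit theorem [Hoe51]. The shift of the mean in Section 5 follows the principle of Le Cam's third lemma [vdV98].

Section 2 gives definitions. Section 3 proves result 1, and Section 4 describes the middle of the lattice. Sections 5 and 6 prove results 2 and 3. The longer proofs are in the appendices.

## 2 Definitions and Preliminaries

We take the tier sizes $\epsilon_in$ and $\delta_jn$ to be integers. Our estimates are uniform over proportions bounded away from zero, so one may instead use the rounded proportions for each $n$.

**Definition 2.1.** For a pair $e=(m,w)$ with $w$ in tier $i$ and $m$ in tier $j$, let $\rho_e=\rho_{ij}=\alpha_i/\beta_j$. Draw independent exponential *costs* $X_e$ and $Y_e$ with rates $\rho_e$ and $1/\rho_e$. Man $m$ lists the women by increasing $X_{mw}$, and woman $w$ lists the men by increasing $Y_{mw}$.

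The rates in a man's list are proportional to the women's scores, and conversely, so this is exactly the tiered market. Put
$$\varphi_{ij}(x)=\frac{1-e^{-\rho_{ij}x}}{\rho_{ij}},\qquad \psi_{ij}(y)=\rho_{ij}\big(1-e^{-y/\rho_{ij}}\big).$$
Then $\mathbb P[X_e<x,\,Y_e<y]=\varphi_e(x)\psi_e(y)$, and the joint density of the two costs is $e^{-\rho_ex-y/\rho_e}$.

We view a matching $\mu$ as a set of $n$ pairs. Its costs are $x_m=X_{m\mu(m)}$ and $y_w=Y_{\mu(w)w}$. A pair $(m,w)\notin\mu$ blocks $\mu$ if $X_{mw}<x_m$ and $Y_{mw}<y_w$.

We use three known facts.

**Lemma 2.2** ([GI89, Chapter 1]). If $\mu$ and $\nu$ are stable, then giving each man the better of his two partners, and each woman the worse, is a stable matching $\mu\wedge\nu$. The opposite choices give a stable matching $\mu\vee\nu$.

The *successor* of $m$ in a stable matching $\mu$ is his favorite among the women who prefer him to their husbands, if there is one.

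**Lemma 2.3** ([GI89, Section 2.5]). Suppose $\mu$ is stable and not woman-optimal. Then the map sending a man to the husband of his successor has a cycle. Moving each man of the cycle to his successor gives a stable matching that is worse for these men.

**Lemma 2.4** ([ABSTZ21, Section 4]). With high probability, the man-optimal matching has $R^M=(1+o(1))(\bar\alpha/\alpha_{\min})\ln n$. The symmetric statement holds for the woman-optimal matching.

**Notation.** "With high probability" (w.h.p.) means with probability tending to $1$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$ or on the matching. The symbol $\widetilde O$ hides powers of $\ln n$.

For matrices indexed by tiers, let $\langle g,h\rangle=\sum_{ij}\epsilon_i\delta_jg_{ij}h_{ij}$. Call $g$ *centered* if $\sum_i\epsilon_ig_{ij}=0$ for all $j$ and $\sum_j\delta_jg_{ij}=0$ for all $i$. The orthogonal projection $\Pi$ onto centered matrices annihilates functions of $i$ alone and of $j$ alone. With $\rho^{-1}$ denoting the entrywise inverse,
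$$(\Pi\rho)_{ij}=(\alpha_i-\bar\alpha)(\beta_j^{-1}-\check\beta),\qquad(\Pi\rho^{-1})_{ij}=(\alpha_i^{-1}-\check\alpha)(\beta_j-\bar\beta).$$

## 3 Ranks and Match Types in Every Stable Matching

### 3.1 Regular profiles

The *profile* of a matching records each agent's cost and the tier of his or her partner. It determines the counts $N_{ij}$ and the sums
$$S=\sum_m\min(x_m,1),\qquad T=\sum_w\min(y_w,1),$$
$$U_{ij}=\sum_{m\text{ in tier }j}\varphi_{ij}(x_m),\qquad V_{ij}=\sum_{w\text{ in tier }i}\psi_{ij}(y_w).$$
Let $\eta=1/S+1/T+\sqrt{\ln n/n}$.

**Definition 3.1.** A profile is *regular* if the following hold, and also hold with the two sides exchanged.

- **(R1)** $S\ge c\ln n$, $\;ST=(1+O(\eta))n$, and $U_{ij}=(1+O(\eta))\delta_jS$.
- **(R2)** $N_{ij}=\epsilon_i\delta_j\big(n-S(\Pi\rho)_{ij}-T(\Pi\rho^{-1})_{ij}\big)+O\big((S+T)^2/n+\sqrt{n\ln n}\big)$.
- **(R3)** The fraction of men with $Tx_m>z$ is $e^{-z}+o(1)$, uniformly in $z\ge0$. Fewer than $n^{3/4}/2$ men have $Tx_m\le cn^{-1/4}$.
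- **(R4)** Every $x_m$ is at least $n^{-3}$. If $T\ge n^{1/4}$, then every $x_m$ is at most $C\ln n/T$.

The constants are chosen so that the next proposition holds. It is proved in Appendix A.

**Proposition 3.2.** W.h.p., every stable matching has a regular profile. The expected number of stable matchings with regular profiles is at most $n^{C_0}$, for a constant $C_0$.

In particular, w.h.p. there are at most $n^{C_0+1}$ stable matchings.

**Remark 3.3.** Condition on a matching $\mu$ being stable and on its costs. The pairs outside $\mu$ are then independent, each conditioned not to block. Suppose a property fails with conditional probability $O(n^{-C_0-1})$ whenever the profile is regular. By Proposition 3.2, w.h.p. it holds for all stable matchings.

### 3.2 The distribution of match types

**Theorem 3.4.** W.h.p., every stable matching satisfies $R^M,R^W\ge c\ln n$, $\;R^MR^W=(1+O(1/\ln n))\,h_Mh_Wn$, and
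$$N_{ij}=\epsilon_i\delta_jn+a_{ij}R^M+b_{ij}R^W+O\Big(\frac{(R^M+R^W)^2}{n}+\sqrt{n\ln n}\Big)\quad\text{for all }i,j.$$

*Proof.* Condition as in Remark 3.3. For $e=(m,w)\notin\mu$, let $p=\rho_e\varphi_e(x_m)$ and $q=\psi_e(y_w)/\rho_e$. The conditional probability that $X_e<x_m$ is $p(1-q)/(1-pq)$, which lies in $[p-pq,\,p]$.

Over all $n^2$ pairs, the products $pq$ sum to $\sum_{ij}U_{ij}V_{ij}=O(n)$. So the men's total rank has conditional mean
$$\sum_{ij}\epsilon_in\rho_{ij}U_{ij}+O(n)=(1+O(\eta))\,\bar\alpha\check\beta\,nS.$$
By a Chernoff bound, the deviation from this mean is $O(\sqrt{nS\ln n})=O(\eta nS)$, except with probability $n^{-C_0-1}$. The women's side is symmetric. Hence, w.h.p., every stable matching has
$$R^M=(1+O(\eta))\,\bar\alpha\check\beta\,S,\qquad R^W=(1+O(\eta))\,\bar\beta\check\alpha\,T.\tag{1}$$

Substitute (1) into (R1) and (R2). The additional error is $O((S+T)\eta)=O(n\eta^2)$, which is absorbed by the error in (R2). ∎

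Combining the theorem with Lemma 2.4 gives the following.

**Corollary 3.5.** W.h.p., the man-optimal matching satisfies
$$\frac{N_{ij}}{\epsilon_i\delta_jn}=1+\frac{\alpha_{\min}\check\beta\,(\beta_j-\bar\beta)(\check\alpha-\alpha_i^{-1})+o(1)}{\ln n}.$$

## 4 The Middle of the Lattice

Let $\theta=(\ln n)^3/\sqrt n$, and let $\mathcal M$ be the set of stable matchings whose costs are all at most $\theta$. This set is closed under $\wedge$ and $\vee$. Define the *position* of a matching by $s(\mu)=\ln(S(\mu)/\sqrt n)$.

Members of $\mathcal M$ have $S,T\le n\theta$. So by (R1), w.h.p.,
$$ST=\big(1+\widetilde O(n^{-1/2})\big)n\quad\text{and}\quad|s(\mu)|\le3\ln\ln n+1\qquad\text{for all }\mu\in\mathcal M.\tag{2}$$
By (R1) and (R4), w.h.p.,
$$S+T\ge c\sqrt n\,\ln^2n\qquad\text{for all stable }\mu\notin\mathcal M.\tag{3}$$

The next two propositions say that $\mathcal M$ resembles a continuous path. They are proved in Appendix B.

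**Proposition 4.1.** W.h.p., the positions of the members of $\mathcal M$ come within $o(1)$ of every point of $[-\ln\ln n,\,\ln\ln n]$.

**Proposition 4.2.** W.h.p., all $\mu,\nu\in\mathcal M$ satisfy
$$\frac{|\mu\cap\nu|}{n}=e^{-|s(\mu)-s(\nu)|}+O(n^{-1/5}).$$

## 5 Fluctuations of the Match Types

### 5.1 Hiding the tiers

From now on, assign the agents to tiers uniformly at random, with the prescribed sizes, before drawing the costs. This does not change the law of any quantity in our theorems. Write $i(w)$ and $j(m)$ for the tiers of $w$ and $m$.

Let $E$ be the set of pairs with both costs at most $\theta$, and let $D$ consist of $E$ together with these costs. A pair that blocks a matching inside $E$ must itself lie in $E$. Hence $D$ determines $\mathcal M$ and the costs of its members.

Call $D$ *typical* if:

- every agent belongs to at most $\ln^7n$ pairs of $E$;
- $|\mathcal M|\le n^{C_0+1}$;
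- (2) and the conclusions of Propositions 4.1 and 4.2 hold.

An agent belongs to about $\ln^6n$ pairs of $E$ in expectation, so a Chernoff bound and the results above show that $D$ is typical w.h.p.

Let $\mathbb P_0$ be the law in which the tiers are assigned in the same way but all costs have rate $1$. Under $\mathbb P_0$, the tiers are independent of $D$. Put
$$\xi_e=X_e\mathbf 1[e\in E]-\theta^3/2,\qquad\zeta_e=Y_e\mathbf 1[e\in E]-\theta^3/2.$$

We compute the log-likelihood ratio of $\mathbb P$ to $\mathbb P_0$ for the tiers and $D$. A pair in $E$ contributes $-(\rho_e-1)X_e-(\rho_e^{-1}-1)Y_e$. A pair outside $E$ contributes
$$\ln\frac{1-\varphi_e(\theta)\psi_e(\theta)}{1-(1-e^{-\theta})^2}=(\rho_e+\rho_e^{-1}-2)\frac{\theta^3}2+O(\theta^4).$$
Grouping the pairs by woman, the log-likelihood ratio is $\sum_w\ell_w(i(w))$. For typical $D$,
$$\ell_w(i)=-\sum_m\Big[(\rho_{i,j(m)}-1)\,\xi_{mw}+(\rho_{i,j(m)}^{-1}-1)\,\zeta_{mw}\Big]+\widetilde O(1/n).\tag{4}$$

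For typical $D$, the sum of $|\xi_e|+|\zeta_e|$ over the pairs of any one agent is $\widetilde O(n^{-1/2})$. Therefore $\ell_w(i)=\widetilde O(n^{-1/2})$, and the likelihood ratio is at most $\exp(\widetilde O(\sqrt n))$.

Let $\mathcal G$ be the information in $D$ and the men's tiers. For arrays indexed by $(w,i)$, write $[f,f']=\sum_w\sum_i\epsilon_if_w(i)f'_w(i)$. Call $f$ *centered* if $\sum_i\epsilon_if_w(i)=0$ for all $w$ and $\sum_wf_w(i)=0$ for all $i$.

**Proposition 5.1.** Suppose $D$ is typical. Uniformly over centered $\mathcal G$-measurable arrays $f$ with entries $O(n^{-3/8})$,
$$\mathbb E\Big[\exp\sum_wf_w(i(w))\,\Big|\,\mathcal G\Big]=(1+o(1))\exp\Big([f,\ell]+\tfrac12[f,f]\Big).$$

*Proof.* By Bayes' rule, the conditional law of the women's tiers is the uniform assignment reweighted by $\exp\sum_w\ell_w(i(w))$. Apply Lemma C.1 to $\ell+f$ and to $\ell$, and divide. ∎

For a centered matrix $g$ and $\mu\in\mathcal M$, define $f^{\mu,g}_w(i)=n^{-1/2}g_{i,j(\mu(w))}$. This array is centered, and
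$$\sum_wf^{\mu,g}_w(i(w))=n^{-1/2}\sum_{ij}g_{ij}N_{ij}(\mu).$$

**Proposition 5.2.** Fix centered matrices $g$ and $h$. W.h.p., all $\mu,\nu\in\mathcal M$ satisfy
$$[f^{\mu,g},f^{\nu,h}]=\langle g,h\rangle\frac{|\mu\cap\nu|}n+O(n^{-1/5}),$$
$$[f^{\mu,g},\ell]=-\frac{S(\mu)\langle g,\rho\rangle+T(\mu)\langle g,\rho^{-1}\rangle}{\sqrt n}+O(n^{-1/5}).$$

*Proof.* Fix a typical $D$. Consider a sum
$$F=\sum_{m,m'}c_{mm'}K(j(m),j(m')).$$
Assume that $(c_{mm'})$ is determined by $D$ and has absolute row and column sums $\widetilde O(1/n)$. Assume also that $K$ is bounded and $\sum_j\delta_jK(j,j')=0$ for all $j'$.

Under $\mathbb P_0$, we have $\mathbb E\,K(j(m),j(m'))=O(1/n)$ for $m\neq m'$. Exchanging the tiers of two men changes $F$ by $\widetilde O(1/n)$. Azuma's inequality for random permutations gives
$$F=\Big(\sum_mc_{mm}\Big)\sum_j\delta_jK(j,j)+O(n^{-1/5}),\tag{5}$$
except with $\mathbb P_0$-probability $\exp(-n^{3/5-o(1)})$.

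This bound survives a union bound over all $\mu,\nu\in\mathcal M$. It also survives multiplication by the likelihood ratio $\exp(\widetilde O(\sqrt n))$. So (5) holds w.h.p. under $\mathbb P$, simultaneously for the following choices.

For the first claim, take $c_{mm'}=n^{-1}\mathbf 1[\mu(m)=\nu(m')]$ and $K(j,j')=\sum_i\epsilon_ig_{ij}h_{ij'}$.

For the second, insert (4). Its error contributes $\widetilde O(n^{-1/2})$, and the constants $-1$ drop out because $g$ is centered. The $\xi$ terms form a sum $F$ with
$$c_{mm'}=-n^{-1/2}\xi_{m',\mu(m)},\qquad K(j,j')=\sum_i\epsilon_ig_{ij}\rho_{ij'}.$$
Here $\sum_mc_{mm}=-S(\mu)/\sqrt n+\widetilde O(1/n)$ and $\sum_j\delta_jK(j,j)=\langle g,\rho\rangle$. The $\zeta$ terms are handled in the same way. ∎

Let $\mathcal A$ be the event that $D$ is typical and Proposition 5.2 holds for a basis of the centered matrices. It is $\mathcal G$-measurable and holds w.h.p.

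### 5.2 The limit process

For centered $g$, define the normalized error
$$Z_g(\mu)=n^{-1/2}\Big(\sum_{ij}g_{ij}N_{ij}(\mu)+S(\mu)\langle g,\rho\rangle+T(\mu)\langle g,\rho^{-1}\rangle\Big).$$

**Proposition 5.3.** Fix $g$. Let $J$ be an interval of length $\gamma\in[n^{-1/5},1]$, and let $1\le z\le\sqrt{\ln n}$. On $\mathcal A$, with conditional probability at least $1-Ce^{-z^2}$ given $\mathcal G$, all $\mu,\nu\in\mathcal M$ with positions in $J$ satisfy
$$|Z_g(\mu)-Z_g(\nu)|\le Cz\sqrt\gamma+o(1)\qquad\text{and}\qquad|Z_g(\mu)|\le Cz.$$

*Proof.* Let $d=|s(\mu)-s(\nu)|+n^{-1/5}$. By Proposition 4.2, the array $f=f^{\mu,g}-f^{\nu,g}$ has $[f,f]=O(d)$. For $|\omega|\le n^{1/8}$, Propositions 5.1 and 5.2 applied to $\omega f$ give
$$\mathbb E\big[e^{\omega(Z_g(\mu)-Z_g(\nu))}\mid\mathcal G\big]\le2e^{C\omega^2d}.$$
Markov's inequality then gives
$$\mathbb P\big[\,|Z_g(\mu)-Z_g(\nu)|>Cy\sqrt d\;\big|\;\mathcal G\big]\le4e^{-y^2}\qquad(0\le y\le\ln n).\tag{6}$$
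The same argument bounds $|Z_g(\mu)|$, with $d=1$.

Now bisect $J$ repeatedly until the pieces have length of order $n^{-1/5}$. In each piece that contains a position, choose a representative matching, using only $D$.

At level $k$, compare each of the at most $2^k$ representatives with that of its parent, using (6) with $y=z+\sqrt k$. The failure probabilities sum to $O(e^{-z^2})$, and the increments along a branch sum to $O(z\sqrt\gamma)$.

Finally, compare each of the at most $n^{C_0+1}$ matchings with its last representative, using $y=\sqrt{(C_0+2)\ln n}$. These increments are $\widetilde O(n^{-1/10})$, and the total failure probability is at most $4/n\le4e^{-z^2}$. This proves the first bound. The second follows from the first and the bound for the top representative. ∎

Let $G=(G_{ij}(t))_{t\in\mathbb R}$ be the continuous Gaussian process with mean zero and
$$\operatorname{Cov}\big(G_{ij}(t),G_{kl}(t')\big)=e^{-|t-t'|}\big(\epsilon_i\mathbf 1[i=k]-\epsilon_i\epsilon_k\big)\big(\delta_j\mathbf 1[j=l]-\delta_j\delta_l\big).$$
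This is a stationary Ornstein–Uhlenbeck process. For centered $g$ and $h$, the processes $G_g=\sum_{ij}g_{ij}G_{ij}$ and $G_h$ have covariance $e^{-|t-t'|}\langle g,h\rangle$. Put $t(\mu)=\frac12\ln(R^M/R^W)$.

**Theorem 5.4.** For each $n$, the market can be coupled with a copy of $G$ so that, for every fixed $L$ and all $i,j$,
$$\max_{\mu\text{ stable},\ |t(\mu)|\le L}\left|\frac{N_{ij}-\epsilon_i\delta_jn-a_{ij}R^M-b_{ij}R^W}{\sqrt n}-G_{ij}(t(\mu))\right|\longrightarrow0$$
in probability. Moreover, w.h.p. the values $t(\mu)$ come within $o(1)$ of every point of $[-L,L]$.

*Proof.* Fix numbers $s_1,\dots,s_r$ and centered matrices $g_1,\dots,g_r$. Let $\mu_k$ be the member of $\mathcal M$ whose position is closest to $s_k$. Apply Proposition 5.1 to $\sum_kf^{\mu_k,g_k}$. By Propositions 4.1, 4.2 and 5.2, uniformly on $\mathcal A$,
$$\mathbb E\Big[\exp\sum_kZ_{g_k}(\mu_k)\,\Big|\,\mathcal G\Big]\longrightarrow\exp\Big(\tfrac12\sum_{k,l}e^{-|s_k-s_l|}\langle g_k,g_l\rangle\Big).$$
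The $g_k$ range over a linear space, so this is convergence of moment generating functions. Hence the finite-dimensional laws converge to those of $G$.

Positions are almost surely distinct, so we may interpolate the points $(s(\mu),Z_g(\mu))$, $\mu\in\mathcal M$, linearly. Cover a fixed bounded interval by $O(1/\gamma)$ overlapping intervals of length $\gamma$, and apply Proposition 5.3 with $z=\gamma^{-1/4}$. Letting $n\to\infty$ and then $\gamma\to0$ proves asymptotic equicontinuity.

The interpolated processes therefore converge in law to $(G_g)$, uniformly on compact sets. By Skorokhod's representation theorem, there is a coupling in which, for every fixed $L$ and $g$,
$$\max_{\mu\in\mathcal M,\ |s(\mu)|\le L}\big|Z_g(\mu)-G_g(s(\mu))\big|\longrightarrow0\quad\text{in probability}.\tag{7}$$

By (1) and (3), w.h.p. every stable matching with $|t(\mu)|\le L$ lies in $\mathcal M$. On $\mathcal M$ we have $t(\mu)=s(\mu)+t_0+o(1)$ for a constant $t_0$, and a shift by $t_0$ preserves the law of $G$.

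Take $g_{kl}=(\mathbf 1[k=i]-\epsilon_i)(\mathbf 1[l=j]-\delta_j)$ in (7), and use (1) to replace $S$ and $T$ by the ranks. This gives the first claim. The second is Proposition 4.1. ∎

**Corollary 5.5.** For a stable matching that minimizes $R^M+R^W$, the matrix $\big((N_{ij}-\epsilon_i\delta_jn)/\sqrt n\big)_{ij}$ converges in law to
$$\sqrt{h_Mh_W}\,(a+b)+G(0).$$

*Proof.* By Theorem 3.4 and the last claim of Theorem 5.4, w.h.p. both average ranks of such a matching are $(1+o(1))\sqrt{h_Mh_Wn}$. Thus $t(\mu)\to0$, and Theorem 5.4 applies. ∎

## 6 The Probability of Negative Sorting

The covariance of spouses' scores in a matching is
$$\operatorname{cov}(\mu)=\frac1n\sum_{ij}(\alpha_i-\bar\alpha)(\beta_j-\bar\beta)N_{ij}(\mu).$$

**Theorem 6.1.** Suppose each side has at least two distinct scores. Then
$$\lim_{n\to\infty}\mathbb P\big[\operatorname{cov}(\mu)<0\text{ for some stable }\mu\big]=\exp\big(-2(h_M-1)(h_W-1)\big).$$

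*Proof.* Let $\sigma_W^2$ and $\sigma_M^2$ be the variances of the women's and the men's scores. Take $g_{ij}=(\alpha_i-\bar\alpha)(\beta_j-\bar\beta)$, and set
$$A=-\langle g,\rho\rangle=\sigma_W^2(h_M-1),\qquad B=-\langle g,\rho^{-1}\rangle=\sigma_M^2(h_W-1),\qquad\sigma^2=\langle g,g\rangle=\sigma_W^2\sigma_M^2.$$
All three are positive. We treat three ranges of stable matchings.

*Outside $\mathcal M$.* By (R2),
$$n\operatorname{cov}(\mu)=AS+BT+O\big((S+T)^2/n+\sqrt{n\ln n}\big).$$
Here $S+T=O(n/\ln n)$ by (R1), and $S+T\ge c\sqrt n\ln^2n$ by (3). So w.h.p. every stable matching outside $\mathcal M$ has positive covariance.

*Inside $\mathcal M$, at large positions.* By (2),
$$\sqrt n\operatorname{cov}(\mu)=Ae^{s(\mu)}+(1+o(1))Be^{-s(\mu)}+Z_g(\mu).\tag{8}$$
Apply Proposition 5.3 to the intervals $[k,k+1]$ with $z=|k|+1$, for the integers $k$ with $L-1\le|k|\le4\ln\ln n$. With probability $1-O(e^{-L^2})-o(1)$, all $\mu\in\mathcal M$ with $|s(\mu)|\ge L$ satisfy $|Z_g(\mu)|\le C(|s(\mu)|+2)$. If $L$ is a large enough integer, (8) is then positive for all of them.

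*Inside $\mathcal M$, at bounded positions.* By (7), (8) and Proposition 4.1, the minimum of $\sqrt n\operatorname{cov}(\mu)$ over $|s(\mu)|\le L$ converges in law to the minimum over $[-L,L]$ of
$$H(s)=Ae^s+Be^{-s}+G_g(s).$$

Comparing covariances, we may write $G_g(s)=\sigma e^{-s}\mathcal B(e^{2s})$ for a standard Brownian motion $\mathcal B$. With $\tau=e^{2s}$,
$$e^sH(s)=B+A\tau+\sigma\mathcal B(\tau).$$
The variable $-\min_{\tau\ge0}\big(A\tau+\sigma\mathcal B(\tau)\big)$ is exponential with rate $2A/\sigma^2$. Hence the events "$H<0$ somewhere" and "$H\le0$ somewhere" both have probability $\exp(-2AB/\sigma^2)$.

Combine the three ranges, letting $n\to\infty$ and then $L\to\infty$. The limit is $\exp(-2AB/\sigma^2)$, and $AB/\sigma^2=(h_M-1)(h_W-1)$. ∎

## 7 Summary

In a balanced market with fixed tiers, the amount of sorting depends on which stable matching is chosen, and its leading term is linear in the two average ranks. When both sides have unequal scores, the extreme stable matchings are positively sorted with high probability. Those in the middle are sorted only at the scale of random noise, and with an explicit limiting probability at least one of them is sorted backwards. Unbalanced markets, scores that grow with $n$, and pair-specific scores are outside the scope of our proofs.

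## References

- [ABSTZ21] I. Ashlagi, M. Braverman, A. Saberi, C. Thomas, G. Zhao. Tiered random matching markets: Rank is proportional to popularity. *ITCS*, 2021. arXiv:2009.05124.
- [ABZ23] I. Ashlagi, M. Braverman, G. Zhao. Welfare distribution in two-sided random matching markets. arXiv:2302.08599.
- [Dag00] J. K. Dagsvik. Aggregation in matching markets. *International Economic Review* 41, 2000.
- [GI89] D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
- [GMM19] H. Gimbert, C. Mathieu, S. Mauras. Two-sided matching markets with correlated random preferences. arXiv:1904.03890.
- [GS62] D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.
- [HLM23] C. Hoffman, A. Levy, E. Mossel. Stable matchings with correlated preferences. arXiv:2312.14813.
- [Hoe51] W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 1951.
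- [KMP90] D. E. Knuth, R. Motwani, B. Pittel. Stable husbands. *Random Structures & Algorithms* 1, 1990.
- [Knu76] D. E. Knuth. *Mariages stables*. Presses de l'Université de Montréal, 1976.
- [LP09] C. Lennon, B. Pittel. On the likely number of solutions for the stable marriage problem. *Combinatorics, Probability and Computing* 18, 2009.
- [Men15] K. Menzel. Large matching markets as two-sided demand systems. *Econometrica* 83, 2015.
- [Pit89] B. Pittel. The average number of stable matchings. *SIAM Journal on Discrete Mathematics* 2, 1989.
- [Pit92] B. Pittel. On likely solutions of a stable marriage problem. *Annals of Applied Probability* 2, 1992.
- [Sht87] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 1987.
- [SS21] J. Schwartz, K. Song. The law of large numbers for large stable matchings. arXiv:2101.00399.
- [vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
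- [Wan26] B. Wang. Random matching markets with correlated preferences. arXiv:2603.24526.

## A Stable matchings have regular profiles

With probability $1-O(1/n)$, all $2n^2$ costs are at least $n^{-3}$. In this appendix we consider only profiles whose costs obey this bound.

Let $I(N,z)=z-N-N\ln(z/N)$, with $I(0,z)=z$. Writing $I(N,z)=\int_N^z(1-N/y)\,dy$ shows that
$$I(N,z)\ge\frac{(z-N)^2}{2\max(z,N)}.\tag{9}$$

The *parameters* $u_{ij}$ and $v_{ij}$ of a profile are $N_{ij}/V_{ij}$ and $N_{ij}/U_{ij}$, rounded down to integer powers of $1+1/n$. Zero is left unchanged. The nonzero values lie in $[c/n,\,Cn^4]$, so there are $n^{O(1)}$ possible pairs $(u,v)$.

For each $(u,v)$, define a law $Q_{u,v}$ under which all $2n$ agents are independent. A man in tier $j$ draws a cost $x$ and a partner tier $i$ with density
$$v_{ij}\,\varphi_{ij}'(x)\exp\Big(-\sum_kv_{kj}\varphi_{kj}(x)\Big).$$
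These densities have total mass at most $1$, and the remaining mass is placed at $x=\infty$. The women are treated symmetrically, with $u$ and $\psi$. An outcome is a profile if all costs are finite and the two sides give the same counts $N_{ij}$.

**Lemma A.1.** There is a constant $C_0$ such that, for every measurable set $\mathcal E$ of profiles, the expected number of stable matchings with profile in $\mathcal E$ is at most
$$n^{C_0}\max_{u,v}\ \mathbb E_{Q_{u,v}}\Big[\mathbf 1[\text{the outcome is in }\mathcal E\text{ and has parameters }(u,v)]\prod_{ij}e^{-I(N_{ij},\,U_{ij}V_{ij})/2}\Big].$$

*Proof.* Write $F_e=\varphi_e(x_m)\psi_e(y_w)\in[0,1]$. Conditioning on the costs of each matching, the expected number equals
$$\sum_\mu\int\mathbf 1_{\mathcal E}\prod_{e\in\mu}\varphi_e'(x_m)\psi_e'(y_w)\prod_{e\notin\mu}(1-F_e)\,dx\,dy.$$
Since $1-F\le e^{-F}$ and $e^F\le1+2F$ on $[0,1]$, the last product is at most
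$$\prod_{ij}e^{-U_{ij}V_{ij}}\prod_{e\in\mu}(1+2F_e).$$

Fix the profile. A matching with this profile consists of a bijection, for each $(i,j)$, between $N_{ij}$ specified men and $N_{ij}$ specified women. Consider one such block. Drop the subscripts and put $z=UV$.

Let $e_k$ be the $k$th elementary symmetric polynomial. If $N\ge1$, the average of $\prod(1+2F_e)$ over the $N!$ bijections is
$$\sum_k2^k\,e_k(\varphi)\,\frac{e_k(\psi)}{\binom Nk}\le\sum_k2^k\,\frac{U^k}{k!}\Big(\frac VN\Big)^k\le e^{2z/N},$$
by Maclaurin's inequality. The average is also at most $3^N$.

It follows that the average is at most $Ce^{I(N,z)/2}$. This is immediate if $N\le20$ or $z\le4N$. Otherwise (9) gives $I\ge9z/32$, so $2z/N\le z/10\le I/2$.

With the unrounded values $u=N/V$ and $v=N/U$, Stirling's formula gives
$$N!\,e^{-z}\le e\sqrt n\;e^{-I(N,z)}\;v^Ne^{-vU}\;u^Ne^{-uV}.$$
This also holds for $N=0$. After $u$ and $v$ are rounded down, it holds with an extra factor $e^2$.

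Multiply over the blocks. The product of the factors $v^Ne^{-vU}u^Ne^{-uV}$ and the derivatives $\varphi',\psi'$ is exactly the density of $Q_{u,v}$. Summing over $(u,v)$ proves the lemma. ∎

*Proof of Proposition 3.2.* Taking $\mathcal E$ to be all profiles gives the bound $n^{C_0}$.

We may also *discard* any set of profiles for which the maximum in Lemma A.1 is $O(n^{-C_0-1})$, because w.h.p. no stable matching has such a profile. We discard a constant number of sets and show that the remaining profiles are regular. At each step, it suffices to consider parameters $(u,v)$ of profiles that still remain.

*Step 1: orders of magnitude.* By (9), we may discard the profiles that violate
$$N_{ij}=U_{ij}V_{ij}+O(\sqrt{n\ln n}).$$
Since $\varphi_{ij}(x)\asymp\min(x,1)$, the order of $U_{ij}$ does not depend on $i$. Likewise, the order of $V_{ij}$ does not depend on $j$. Every row sum and column sum of $(N_{ij})$ has order $n$. Therefore $U_{ij}\asymp S$, $\;V_{ij}\asymp T$, and $N_{ij}\asymp ST\asymp n$.

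Put $\lambda_j=\sum_iv_{ij}$ and $\kappa_i=\sum_ju_{ij}$. Then $v_{ij}\asymp\lambda_j\asymp T$ and $u_{ij}\asymp\kappa_i\asymp S$. Moreover,
$$N_{ij}=u_{ij}v_{ij}\,(1+O(r)),\qquad\text{where }r=S^{-2}+T^{-2}+\sqrt{\ln n/n}.\tag{10}$$

Under $Q_{u,v}$, a man in tier $j$ has infinite cost with probability at least $e^{-C\lambda_j}$. So all costs are finite with probability at most $\exp(-\delta_jne^{-C\lambda_j})$. We may therefore assume $\lambda_j\ge c\ln n$, and likewise $\kappa_i\ge c\ln n$.

*Step 2: match types.* Under $Q_{u,v}$, the men's count $N_{ij}$ is binomial, with $\delta_jn$ trials and success probability
$$v_{ij}\int_0^\infty e^{-\rho_{ij}x}\exp\Big(-\sum_kv_{kj}\varphi_{kj}(x)\Big)dx.$$
Let $\gamma_j=\sum_kv_{kj}\rho_{kj}/\lambda_j$. On $[0,1]$, the sum in the exponent is at least $c\lambda_jx$ and equals $\lambda_jx-\frac12\lambda_j\gamma_jx^2+O(\lambda_jx^3)$. The range $x>1$ contributes $O(e^{-c\lambda_j})$ to the integral.

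Expanding the integral and applying Hoeffding's inequality, we may assume
$$N_{ij}=\delta_jn\,\frac{v_{ij}}{\lambda_j}\Big(1+\frac{\gamma_j-\rho_{ij}}{\lambda_j}+O(r)\Big).\tag{11}$$
Symmetrically, for bounded numbers $\gamma_i'$,
$$N_{ij}=\epsilon_in\,\frac{u_{ij}}{\kappa_i}\Big(1+\frac{\gamma'_i-\rho_{ij}^{-1}}{\kappa_i}+O(r)\Big).$$
Multiply these two equations and divide by (10). For $q_{ij}=N_{ij}/(\epsilon_i\delta_jn)$, we obtain
$$q_{ij}=\frac n{\kappa_i\lambda_j}\Big(1+\frac{\gamma_j-\rho_{ij}}{\lambda_j}+\frac{\gamma_i'-\rho_{ij}^{-1}}{\kappa_i}+O(r)\Big).\tag{12}$$

We have $\sum_i\epsilon_iq_{ij}=\sum_j\delta_jq_{ij}=1$. So (12) forces each $\lambda_j$ to equal $\lambda:=\lambda_1$, and each $\kappa_i$ to equal $\kappa:=\kappa_1$, up to a factor $1+O(\eta)$. It also gives $\kappa\lambda=(1+O(\eta))n$ and $q_{ij}=1+O(\eta)$.

Since $\eta^2=O(r)$, taking logarithms in (12) shows that
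$$q_{ij}-1=-\frac{\rho_{ij}}\lambda-\frac{\rho_{ij}^{-1}}\kappa+(\text{a function of }i)+(\text{a function of }j)+O(r).$$
The matrix $q-1$ is centered. Applying $\Pi$ yields
$$q-1=-\frac{\Pi\rho}\lambda-\frac{\Pi\rho^{-1}}\kappa+O(r).\tag{13}$$

*Step 3: costs.* Under $Q_{u,v}$, a man in tier $j$ has $x_m>z$ with probability $\exp(-\sum_kv_{kj}\varphi_{kj}(z))$. Hence $\lambda\min(x_m,1)$ is stochastically dominated by a constant multiple of a standard exponential variable.

A union bound now gives (R4). Truncating these variables at $\ln^2n$ and applying Hoeffding's inequality, we may also assume $\sum_m\min(x_m,1)^2=O(n/\lambda^2)$.

By (11) and the definition of $v_{ij}$, we have $U_{ij}=(1+O(\eta))\delta_j\kappa$. Also $|\varphi_{ij}(x)-\min(x,1)|\le C\min(x,1)^2$. Together these give $S=(1+O(\eta))\kappa$, and symmetrically $T=(1+O(\eta))\lambda$. This proves (R1). Multiplying (13) by $\epsilon_i\delta_jn$ proves (R2).

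Finally, the probability that $\lambda x_m>z$ is $e^{-z}+o(1)$, uniformly in $z$. The probability that $\lambda x_m\le z$ is at most $2z$. The Dvoretzky–Kiefer–Wolfowitz inequality within each tier and a Chernoff bound give the two parts of (R3). ∎

## B Proofs for the middle of the lattice

*Proof of Proposition 4.1.* We first show that, w.h.p., every cycle as in Lemma 2.3 has length at most $3n^{3/4}$, in every stable matching with $T\ge n^{1/4}$.

Condition as in Remark 3.3. By (R4), every $x_m$ is at most $1$. For $w\neq\mu(m)$ and $0<z\le1$, the event $\{Y_{mw}<y_w,\ X_{mw}\le x_m+z\}$ has conditional probability
$$\frac{\big(\varphi(x_m+z)-\varphi(x_m)\big)\psi(y_w)}{1-\varphi(x_m)\psi(y_w)}\asymp z\min(y_w,1).$$

Let $W'$ be a set of at least $n^{3/4}$ women, not containing $\mu(m)$. By (R3) for the women,
$$\sum_{w\in W'}\min(y_w,1)\ge c\,n^{1/2}/S\ge c'\,Tn^{-1/2}.$$
Take $z$ to be a small constant multiple of $1/T$. With probability at least $1/2$, the event occurs for no woman outside $W'$. Independently, with probability at least $cn^{-1/2}$, it occurs for some woman in $W'$. So the successor of $m$ lies in $W'$ with probability at least $cn^{-1/2}/2$.

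Start from any man and follow the map of Lemma 2.3. Until the walk repeats, each step examines the pairs of a new man. After $n^{3/4}$ steps, take $W'$ to be the wives of the men visited earlier. Each further step then closes the walk with probability at least $cn^{-1/2}/2$. So the walk visits more than $3n^{3/4}$ men with probability at most $\exp(-cn^{1/4})$. A union bound over the starting man and Remark 3.3 prove the claim.

Now move from the man-optimal to the woman-optimal matching, one cycle at a time. By Lemma 2.4, (1) and (R1), $T$ starts at order $n/\ln n$ and ends at order $\ln n$.

While $T\ge n^{1/4}$, each move changes only $o(n)$ of the men's costs. By (R3), it changes $T$ by a factor $1+o(1)$. Thus $T$, and with it $S$, passes within a factor $1+o(1)$ of every value in $[n^{1/3},n^{2/3}]$. The matchings with $|s(\mu)|\le\ln\ln n+1$ lie in $\mathcal M$ by (3). ∎

*Proof of Proposition 4.2.* First let $\mu\ne\nu$ be members of $\mathcal M$ such that all men weakly prefer $\mu$. Suppose $k$ men have different partners. Use primes for the costs in $\nu$, so that $x_m\le x_m'$ and $y_w\ge y_w'$. Put $\Delta=S'-S$ and $\Gamma=T-T'$.

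A pair outside $\mu\cup\nu$ must avoid a union of two rectangles, of total area
$$x_my_w'+x_m(y_w-y_w')+(x_m'-x_m)y_w'\le\theta^2.$$
Over all $n^2$ pairs, these areas sum to $ST'+S\Gamma+\Delta T'$. On $[0,\theta]^2$, the density of the costs lies between $1-O(\theta)$ and $1$. So, given their costs, the probability that both matchings are stable is at most
$$\exp\big(-ST'-S\Gamma-\Delta T'+\widetilde O(\sqrt n)\big).$$

There are at most $n!^2/(n-k)!$ choices of $(\mu,\nu)$. The free variables are the $n$ values $x_m$, the $n$ values $y_w'$, the $k$ positive differences $x_m'-x_m$, and the $k$ positive differences $y_w-y_w'$. Integrating each group with its sum fixed gives a volume of at most
$$\frac{(ST')^{n-1}(\Delta\Gamma)^{k-1}}{(n-1)!^2\,(k-1)!^2}.$$

Write $\pi(N,z)=e^{-z}z^N/N!$. The expected number of such pairs therefore has density, in $(S,T',\Delta,\Gamma)\in[0,n]^4$, at most
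$$e^{\widetilde O(\sqrt n)}\,n^2\;\pi(n-k,\,ST')\;\pi(k-1,\,S\Gamma)\;\pi(k-1,\,\Delta T').$$

We have $\pi(N,z)\le e^{-I(N,z)}\le1$. By (9), the first Poisson factor is at most $\exp(-cn^{3/5})$ unless $|n-k-ST'|\le n^{4/5}$. Sum over $k$ and integrate. W.h.p., every such pair satisfies this inequality, and (2) gives
$$\frac{|\mu\cap\nu|}n=\frac S{S'}+O(n^{-1/5}).$$

For general $\mu,\nu\in\mathcal M$, Lemma 2.2 gives $\mu\cap\nu=(\mu\wedge\nu)\cap(\mu\vee\nu)$. It also shows that the sums of $S$ and of $T$ over $\{\mu,\nu\}$ equal the corresponding sums over $\{\mu\wedge\nu,\mu\vee\nu\}$.

By (2), the two pairs of values $e^{s}$ thus have equal sums, and have equal sums of reciprocals up to $\widetilde O(n^{-1/2})$. Their products then agree up to $\widetilde O(n^{-1/2})$. As roots of the resulting quadratics, the two pairs agree up to $\widetilde O(n^{-1/4})$. Applying the comparable case to $\mu\wedge\nu$ and $\mu\vee\nu$ completes the proof. ∎

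## C A lemma in probability theory

**Lemma C.1.** Assign the women to tiers uniformly at random, with the prescribed sizes. Let $f$ be an array with $|f_w(i)|\le n^{-0.35}$. Let $f^\circ$ be the centered array obtained from $f$ by subtracting a function of $w$ and a function of $i$. Then, uniformly in $f$,
$$\mathbb E\exp\sum_wf_w(i(w))=(1+o(1))\exp\Big([f,1]+\tfrac12[f^\circ,f^\circ]\Big).$$

*Proof.* The subtracted terms contribute the constant $[f,1]$ to the sum. So we may assume that $f$ is centered, with entries $O(n^{-0.35})$.

Let $z_w=\sum_i\epsilon_ie^{f_w(i)}$. Let $p_f$ be the probability that independent tiers, with laws $\epsilon_ie^{f_w(i)}/z_w$, have the prescribed sizes. The expectation in the lemma equals $(p_f/p_0)\prod_wz_w$. A Taylor expansion gives
$$\prod_wz_w=\exp\big(\tfrac12[f,f]+O(n^{-0.05})\big).$$

It remains to show that $p_f/p_0\to1$. Because $f$ is centered, the independent tier counts have mean $\boldsymbol\epsilon n+O(n^{0.3})$. Their covariance matrix is $n(\operatorname{diag}\boldsymbol\epsilon-\boldsymbol\epsilon\boldsymbol\epsilon^{\top})+o(n)$.

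Drop the last count, and let $d$ be the number that remain. All tier probabilities are bounded below, so the characteristic function of the remaining counts has modulus at most $e^{-cn|\omega|^2}$ on $[-\pi,\pi]^d$. By Fourier inversion, the central limit theorem and dominated convergence, $n^{d/2}p_f$ and $n^{d/2}p_0$ have the same positive limit. This holds along every sequence of arrays $f$, so the convergence is uniform. ∎
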